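# Sequential Loopy Belief Propagation converges on sparse random antiferromagnets up to the spin-glass threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Loopy Belief Propagation (LBP) for the Ising model on an Erdős–Rényi graph with fixed mean degree $c>1$. The weights $J=\pm1$ are i.i.d. with arbitrary bias, and the local fields are i.i.d. with an arbitrary law. We prove that undamped sequential LBP, started from i.i.d. messages, converges exponentially fast with high probability whenever $c\tanh^2\beta<1$ and $c\,\mathbf E\tanh(\beta J)<1$. Here the number of iterations tends to infinity on a single finite instance. For an antiferromagnet the second condition is void, so convergence holds up to the zero-field spin-glass threshold, in every such field. The limit is a strict local minimum of the Bethe free energy. It is also locally stable for damped parallel LBP, with a damping strength that does not depend on the fields.

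## 1. Introduction

Loopy Belief Propagation (LBP) [1] estimates the marginals of a graphical model by passing messages along its edges. Its fixed points are the stationary points of the Bethe free energy [2]. Whether the algorithm finds one depends on the model and, often strongly, on the order in which the messages are updated.

The general convergence criteria [3, 4, 5] rest on contraction, or on uniqueness of the Gibbs measure on the computation tree. Consider an Ising model with weights $\pm1$ on a random graph of mean degree $c$. The criteria that apply to all fields then require $c\tanh\beta<1$. For ferromagnets with fields of one sign, monotonicity gives convergence at lower temperatures too [6, 7]. Neither approach distinguishes sequential from parallel updates.

Mooij and Kappen [8] found that this distinction matters greatly for antiferromagnets on random graphs. At zero field, parallel LBP loses stability at $c\tanh\beta=1$. In their experiments, sequential and damped LBP kept converging until about the spin-glass threshold $c\tanh^2\beta=1$. They left the behaviour of sequential LBP unexplained. They also conjectured that zero field is the worst case, and noted that fields are hard to treat because the fixed point is then unknown.

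Similar benefits of sequential updates have since been reported for other problems [9], and a random sequential dynamics has been solved for dense models [10]. At zero field, stability of the paramagnetic fixed point under parallel updates is a question about the non-backtracking matrix, whose outlying eigenvalues were located in [11, 12]. Those theorems do not cover sequential updates. Nor do they cover nonzero fields, where the entries of the Jacobian depend on the graph through the unknown fixed point.

We prove that, for weights $\pm1$ on Erdős–Rényi graphs, sequential LBP converges in the whole region bounded by the zero-field spin-glass and ferromagnetic lines. This holds for i.i.d. fields of any law and i.i.d. initial messages. For the antiferromagnet, the guaranteed range thus grows from $\tanh\beta<1/c$ to $\tanh\beta<1/\sqrt c$.

The proof has two main parts. First, fields act on magnetizations by automorphisms of the unit disc, so they preserve the Dirichlet norm. We use this to show that the replica-symmetric functional is strongly convex on the antiferromagnetic side, and that sequential updates drive the law of the messages to its minimum. The positive kernel involved is the one behind the interpolation bound of Franz and Leone [13]. Second, we must follow the algorithm after it has seen the loops of the graph. As in [11], we subtract a mean-field part from the Jacobian and estimate a trace. We do so by adding weak virtual edges, and the Dirichlet norm then controls the dependence between the entries.

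Section 2 defines the model and states the results. Section 3 analyses LBP on a random tree. Section 4 transfers this analysis to the finite graph and proves the theorems. The trace estimate is proved in the Appendix.

## 2. The model and the LBP algorithm

### 2.1. The graphical model

Fix $c>1$, $\beta>0$ and $b\in[-1,1]$. Let $G$ be the random graph on $N$ vertices in which each edge is present independently with probability $c/N$. Write $N_i$ for the set of neighbours of $i$. The weights $J_{ij}\in\{-1,1\}$ are i.i.d. with mean $b$, and the fields $\theta_i$ are i.i.d. with any fixed law on $\mathbf R$. Graph, weights and fields are independent. The Boltzmann distribution is

$$P(\sigma)\propto\exp\Big(\beta\sum_{\{i,j\}\in G}J_{ij}\sigma_i\sigma_j+\sum_i\theta_i\sigma_i\Big),\qquad\sigma\in\{-1,1\}^N.$$

The pure antiferromagnet is the case $b=-1$. We put $t=\tanh\beta$ and assume throughout that

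$$\rho:=ct^2<1,\qquad ctb<1.\tag{1}$$

### 2.2. LBP algorithm

Let $t_{ij}=tJ_{ij}$ and $f_{ij}(h)=\tanh^{-1}(t_{ij}\tanh h)$. Then $|f_{ij}|\le\beta$, $|f'_{ij}|\le|t_{ij}|$ and $|f''_{ij}|\le C|t_{ij}|$. The message on the directed edge $ij$ is updated by

$$\nu_{ij}\leftarrow f_{ij}(h_{ij}),\qquad h_{ij}=\theta_i+\sum_{k\in N_i\setminus j}\nu_{ki}.\tag{2}$$

A *sweep* of sequential LBP visits the vertices in a fixed order. At each vertex it updates all outgoing messages, using the latest incoming ones. We write $\nu^n$ for the messages after $n$ sweeps. The initial messages are i.i.d. with a fixed law and independent of the model; the usual choice $\nu^0=0$ is allowed.

Parallel LBP applies (2) to all edges at once. With damping $\epsilon\in[0,1)$, it uses the rule $\nu_{ij}\leftarrow\epsilon\nu_{ij}+(1-\epsilon)f_{ij}(h_{ij})$.

### 2.3. Main results

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

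**Theorem 1** *Assume (1). There are constants $C<\infty$ and $r<1$ such that, w.h.p., sequential LBP converges to a fixed point $\nu^\infty$, and*

$$\|\nu^n-\nu^\infty\|_2\le N^Cr^n\qquad\text{for all }n\ge1.$$

In particular, $O(\log(N/\eta))$ sweeps bring every message within $\eta$ of its limit.

**Theorem 2** *Assume (1), and fix $\epsilon\in[0,1)$ with $(1-\epsilon)(1-ctb)<2$. W.h.p., the Jacobian of parallel LBP with damping $\epsilon$ at $\nu^\infty$ has spectral radius less than one, and the Hessian of the Bethe free energy at the corresponding beliefs is positive definite.*

Both theorems are proved in section 4.

### 2.4. Conventions

The constants $C<\infty$, $\delta>0$ and $r<1$ do not depend on $N$ and may change from line to line. Norms of vectors and matrices are Euclidean and operator norms. A *path* is a directed non-backtracking walk.

The law of the model is invariant under relabelling. We may therefore generate the order from i.i.d. uniform *phases* $\tau_i\in[0,1)$, visiting $i$ at the times $\tau_i,\tau_i+1,\ldots$. The edge $ij$ is a *descent* if $\tau_i>\tau_j$. We set $[ij]=1$ for descents and $[ij]=0$ otherwise. Information travelling along a path is delayed by one sweep at each descent.

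At most $(n+1)^{m+1}$ permutations of $m+1$ objects have $n$ or fewer descents. Hence the expected number of self-avoiding paths of length $m$ that end at a given vertex and have at most $n$ descents is at most

$$c^m\,(n+1)^{m+1}/(m+1)!\,.\tag{3}$$

## 3. Stability analysis on the random tree

In this section the graph is a Galton–Watson tree with Poisson$(c)$ offspring, carrying weights, fields, phases and initial messages as above. We consider only messages directed towards the root. The bound (3) holds here too, so the sequential dynamics is almost surely well defined.

### 3.1. Two Hilbert spaces

Let $\mathcal D$ be the Dirichlet space of functions $F(u)=\sum_nF_nu^n$ on the unit disc, with real coefficients and modulo constants. Its norm is

$$\|F\|_{\mathcal D}^2=\sum_{n\ge1}nF_n^2=\frac1\pi\int_{|u|<1}|F'|^2.$$

For $v\in(-1,1)$, the kernel $k_v(u)=-\log(1-uv)$ satisfies $\langle F,k_v\rangle_{\mathcal D}=F(v)-F(0)$. A signed measure $\alpha$ of total mass zero, with compact support in $(-1,1)$, acts on $\mathcal D$ by integration. The squared norm of this functional is $\sum_n\alpha_n^2/n$, where $\alpha_n$ are the moments of $\alpha$.

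Adding a field $\tanh^{-1}x$ changes a magnetization $u$ into

$$\phi_x(u)=\frac{x+u}{1+xu}.$$

By the area formula, $F\mapsto F\circ\phi_x$ is an isometry of $\mathcal D$. This classical fact makes our estimates uniform in the fields.

Next put $\omega_n=|\mathbf E(tJ)^n|\le t^n$. Let $\mathcal H$ be the space of real sequences with inner product

$$\langle y,y'\rangle=\sum_{n\ge1}\frac{\omega_n}n\,y_ny_n',$$

ignoring coordinates with $\omega_n=0$. We identify a measure on $[-1,1]$ with its moment sequence. Measures of mass zero are dense in $\mathcal H$, since a sequence orthogonal to all of them defines a vanishing power series. We will use the elementary bounds

$$\Big|\int\mathbf E\tanh^{-1}(tJm)\,y(dm)\Big|\le C\|y\|,\qquad\|\mathrm{Law}(m)-\mathrm{Law}(m')\|\le C\,\mathbf E|m-m'|.\tag{4}$$

### 3.2. Density evolution

For a probability measure $\mu$ on $[-1,1]$, let $\mathcal T\mu$ be the law of

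$$\tanh\Big(\theta+\sum_k\tanh^{-1}(tJ_km_k)\Big).$$

Here the sum has Poisson$(c)$ terms, the $m_k$ have law $\mu$, and all variables are independent. Differentiating the Poisson intensity in a direction $y$ of mass zero gives

$$\int F\,d(\mathcal T'(\mu)y)=c\,\mathbf E\int F(\phi_x(tJm))\,y(dm),\qquad x\sim\mathcal T\mu.\tag{5}$$

**Lemma 3** *(i) On $\mathcal H$ we have $\|\mathcal T'(\mu)\|\le L:=\max(ct|b|,\rho)$.*

*(ii) If $b\le0$, then $\mathcal T$ is the gradient of a functional $V$, and $\mathcal T'(\mu)$ is self-adjoint with spectrum in $[-L,\rho]$.*

**Proof.** Let $\omega=\max_n\omega_n=L/c$. The image of $y$ under $m\mapsto tJm$, averaged over $J$, has norm at most $\sqrt\omega\,\|y\|$ as a functional on $\mathcal D$. Its image under $\phi_x$ has the same norm. Returning to the norm of $\mathcal H$ gives another factor $\sqrt\omega$. This proves (i).

If $b\le0$, then $\mathbf E(tJ)^n=(-1)^n\omega_n$. Expanding the logarithm gives

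$$\langle y,y'\rangle=-\mathbf E\iint\log(1+tJmm')\,y(dm)\,y'(dm').\tag{6}$$

Define

$$V(\mu)=-\frac1c\,\mathbf E\log\sum_{\sigma=\pm1}\frac{e^{\theta\sigma}}{2\cosh\theta}\prod_k(1+\sigma tJ_km_k).$$

One further factor in the product multiplies the sum by $1+tJmx$, with $x\sim\mathcal T\mu$. By (6), the derivative of $V$ in the direction $y$ is therefore $\langle\mathcal T\mu,y\rangle$.

For fixed $x$, put $\psi(u)=-\sqrt t\,\phi_x(\sqrt t\,u)$ and $Q_xF=F\circ\psi$. The operator $Q_x$ is compact on $\mathcal D$, because dilation by $\sqrt t$ is compact. It is self-adjoint, because

$$\langle Q_xk_u,k_v\rangle_{\mathcal D}=-\log\frac{1+tuv+x\sqrt t\,(u+v)}{(1+x\sqrt t\,u)(1+x\sqrt t\,v)}$$

is symmetric in $u$ and $v$.

Its eigenvalues follow from Koenigs' argument (see [14]). The decreasing map $\psi$ has a fixed point $u_*\in(-1,1)$. It contracts the metric $|du|/(1-u^2)$ by a factor $t$, so $\psi'(u_*)\in[-t,0)$. Normalize an eigenfunction to vanish at $u_*$. Its first nonzero Taylor coefficient there shows that the eigenvalue is $\psi'(u_*)^n$ for some $n\ge1$. Positive eigenvalues have even $n$, and hence $Q_x\le t^2$.

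Now let $\alpha$ be the image of $y$ under $m\mapsto\sqrt t\,Jm$, averaged over $J$, and let $F_y=\int k_u\,\alpha(du)$. Equations (5) and (6) give

$$\langle\mathcal T'(\mu)y,y'\rangle=c\,\mathbf E\langle Q_xF_{y'},F_y\rangle_{\mathcal D},\qquad\|F_y\|_{\mathcal D}^2=\sum_n\frac{\omega_n^2}{nt^n}\,y_n^2\le\|y\|^2.$$

So $\mathcal T'(\mu)$ is self-adjoint and at most $ct^2$. The lower bound on its spectrum follows from (i). □

Up to a positive factor and an additive constant, $\frac12\|\mu\|^2-V(\mu)$ is the replica-symmetric functional. Part (ii) says that it is strongly convex, however large $L$ may be.

The map $\mathcal T$ is weakly continuous, so it has a fixed point $\mu^*$ by Schauder's theorem. As in [15], Kolmogorov's extension theorem provides stationary cavity fields satisfying

$$h_i^*=\theta_i+\sum_{k\text{ child of }i}f_{ki}(h_k^*),\qquad\tanh h_i^*\sim\mu^*.$$

Given the upper part of the tree, the subtrees rooted in one generation, with their fields $h^*$, are i.i.d. The phases and initial messages are drawn independently of $h^*$. We omit the index $i$ at the root.

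### 3.3. Sequential updates

Let $h_i(s)$ be $\theta_i$ plus the messages from the children of $i$ just before time $s$. For $s\ge1$,

$$h(s)=\theta+\sum_kf_k(h_k(s_k)),\tag{7}$$

where $s_k$ is the time of the last visit to child $k$. These times are uniform on $[s-1,s)$ and independent of the processes $h_k(\cdot)$.

**Proposition 4** *(i) For $s\ge1$, $\mathbf E(h(s)-h^*)^2\le Cr^s$.*

*(ii) Start instead from the stationary messages, and add $\eta$ to every $h_i(s)$ for $s$ in an interval $I\subset[0,1)$. The derivative $\dot h(s)$ at $\eta=0$ satisfies $\mathbf E\dot h(s)^2\le Cr^s$ for $s\ge0$, uniformly in $I$.*

**Proof.** In either case let $e(s)=\mathbf E(h(s)-h^*)^2$, which is bounded for $s\ge1$, and let $e_0=\sup_{[1,2]}e$. Put

$$y_s=\mathrm{Law}(\tanh h(s))-\mu^*,\qquad\bar y_s=\int_{s-1}^sy_u\,du.$$

By (7), $y_s=\mathcal T(\mu^*+\bar y_s)-\mu^*$. We claim that

$$\|\bar y_s\|^2\le Ce_0r^s\qquad(s\ge2).\tag{8}$$

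By (4), $\|y_s\|^2\le Ce_0$ on $[1,2]$. If $b>0$, then $L<1$, and (8) follows from $\|y_s\|\le L\int_{s-1}^s\|y_u\|\,du$.

If $b\le0$, we use a Lyapunov functional of the kind familiar from delay equations [16]:

$$\mathcal E_s=\frac12\int_{s-1}^s\|y_u\|^2du-\big[V(\mu^*+\bar y_s)-V(\mu^*)-\langle\mu^*,\bar y_s\rangle\big].$$

Lemma 3 and Jensen's inequality give

$$\frac{1-\rho}2\int_{s-1}^s\|y_u\|^2du\le\mathcal E_s\le\frac{1+L}2\int_{s-1}^s\|y_u\|^2du.$$

Since $d\bar y_s/ds=y_s-y_{s-1}$, for almost every $s$ we have

$$\frac{d\mathcal E_s}{ds}=\frac{\|y_s\|^2-\|y_{s-1}\|^2}2-\langle y_s,y_s-y_{s-1}\rangle=-\frac12\Big\|\frac{d\bar y_s}{ds}\Big\|^2.$$

For $s\ge3$ let $\Delta^2=2(\mathcal E_{s-1}-\mathcal E_s)$. On $[s-1,s]$, the function $\bar y$ varies by at most $\Delta$, so $y$ varies by at most $L\Delta$. By Lemma 3(ii),

$$(1-\rho)\|\bar y_s\|^2\le\langle\bar y_s-y_s,\bar y_s\rangle\le L\Delta\|\bar y_s\|.$$

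Thus $\|y_u\|\le C\Delta$ on $[s-1,s]$, and $\mathcal E_s\le C(\mathcal E_{s-1}-\mathcal E_s)$. So $\mathcal E_s$ decays geometrically, which proves (8).

The difference $h(s)-h^*$ is a Poisson sum of i.i.d. terms $Y_k=f_k(h_k(s_k))-f_k(h_k^*)$. By (4),

$$e(s)=c\,\mathbf EY^2+(c\,\mathbf EY)^2\le\rho\int_{s-1}^se(u)\,du+C\|\bar y_s\|^2.$$

Since $\rho<1$, this and (8) give $e(s)\le Ce_0r^s$, proving (i).

In case (ii) we have $e(s)\le2\eta^2+C\int_0^se(u)\,du$ on $[0,2]$. Gronwall's inequality gives $e\le C\eta^2$ there. Divide by $\eta^2$ and apply Fatou's lemma. □

Both conditions in (1) are needed for part (ii) at zero field, where $h^*=0$. Indeed, for $s\ge1$ we then have

$$\mathbf E\dot h(s)=ctb\int_{s-1}^s\mathbf E\dot h(u)\,du,\qquad\mathbf E\dot h(s)^2\ge\rho\int_{s-1}^s\mathbf E\dot h(u)^2\,du.$$

### 3.4. Damped updates

**Proposition 5** *Let $\epsilon$ be as in Theorem 2. Define $g_i^0=1$ and*

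$$g_i^{n+1}=\epsilon g_i^n+(1-\epsilon)\sum_{k\text{ child of }i}f'_{ki}(h_k^*)\,g_k^n.$$

*Then $\mathbf E(g^n)^2\le Cr^n$.*

**Proof.** With $m=\tanh h^*$, define $y^n\in\mathcal H$ by $y^n_j=\mathbf E[jm^{j-1}(1-m^2)g^n]$. The Mecke formula for Poisson sums and (5) give

$$y^{n+1}=\big(\epsilon+(1-\epsilon)\mathcal T'(\mu^*)\big)y^n.$$

This operator has norm less than one. If $L<1$, that follows from Lemma 3(i). Otherwise $L=-ctb$, and it follows from Lemma 3(ii) and the assumption on $\epsilon$.

The first bound in (4) extends to $\mathcal H$ by continuity, and gives $|\mathbf Ef'(h^*)g^n|\le C\|y^n\|$. The second moment formula for Poisson sums now yields

$$\|g^{n+1}\|_{L^2}\le\big(\epsilon+(1-\epsilon)\sqrt\rho\big)\|g^n\|_{L^2}+C\|y^n\|,$$

which proves the claim. □

## 4. Convergence on the finite graph

We use the scales

$$\ell=\lceil(\log\log N)^2\rceil,\quad R=\ell^2,\quad D=\lceil e^R\rceil,\quad n_0=\lceil\sqrt{\log N}\rceil,\quad m_0=\Big\lceil\frac{3\log N}{\log\log N}\Big\rceil.$$

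The symbol $\Lambda$ denotes any factor of size at most $e^{CR}$. Note that $\Lambda=e^{o(n_0)}$ and $r^{n_0}=N^{-o(1)}$.

### 4.1. Properties of the random graph

**(G1)** W.h.p. all degrees are at most $\frac12\log N$, and every ball of radius $k$ has at most $(\log N)^2c^k$ vertices, for all $k$. For the balls around the root of the tree, the latter bound fails with probability $O(N^{-3})$. These are standard branching process estimates; see [11].

**(G2)** Fix $\delta>0$, and consider a random graph of mean degree $d$, where $1\le d\le N^{o(1)}$. W.h.p. every set of $v\le N^{1-\delta}$ vertices spans at most $(1+\kappa)v$ edges, where $\kappa=4\log(2e^2d)/(\delta\log N)$.

Indeed, with $x=\lfloor\kappa v\rfloor+1$, the expected number of subgraphs with $v$ vertices and $v+x$ edges is at most $(e^2d)^v(edv/N)^x\le N^{-\delta/4}2^{-v}$.

**(G3)** W.h.p. every self-avoiding path with at most $n_0+1$ descents has length less than $m_0$. This follows from (3), which is $N^{-3/2+o(1)}$ here. By loop erasure, any path with at most $n_0+1$ descents has all its vertices within distance $m_0$ of each other.

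**(G4)** The probability that the ball around a given vertex is a specified tree with $v\le N^{1/4}$ vertices is at most $e^{cv^2/N}$ times its Galton–Watson probability. To see this, compare the binomial and Poisson probabilities in a breadth-first search.

The ball of radius $R_1=\lfloor\log N/(5\log c)\rfloor$ is such a tree with probability $1-O(N^{-1/2})$. It can therefore be coupled to the Galton–Watson ball, with all labels, with failure probability $O(N^{-1/2})$.

### 4.2. Paths inside small sets

The next lemma shows that no cancellation is needed to control a perturbation confined to a small set.

**Lemma 6** *Fix $\delta>0$. W.h.p. the following holds for every set $S$ of at most $N^{1-\delta}$ vertices and every $m\ge0$. If the matrix $A_m$ counts the paths of length $m$ inside $S$ with given endpoints, then $t^m\|A_m\|\le(\log N)^4r^m$.*

**Proof.** By (G2), any $k$ edges inside $S$ touch at least $k/(1+\kappa)$ vertices, where $\kappa=C/\log N$. Hall's theorem gives a fractional matching of edges to their endpoints in which every edge has weight $1/(1+\kappa)$. Write it as an average of matchings, and orient each matched edge away from its vertex. This gives a random partial orientation with all out-degrees at most one. Each edge is left unoriented with probability at most $\kappa$.

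A path of length $m\le1/(2\kappa)$ is fully oriented with probability at least $1/2$. Once such a path moves against the orientation, it must continue to do so, since it cannot backtrack. It thus consists of $k$ steps along the orientation followed by $m-k$ steps against it.

Let $F_k$ be the zero-one matrix that sends a vertex to its $k$th successor, when this exists. Then $A_m\le2\,\mathbf E\sum_kF_{m-k}^TF_k$ entrywise. Moreover $\|F_k\|^2$ is the largest number of preimages of a vertex, which is at most $(\log N)^2c^k$ by (G1). Hence $\|A_m\|\le(\log N)^4c^{m/2}$.

For larger $m$, the entrywise bound $A_{m+m'}\le A_mA_{m'}$ gives $\|A_m\|\le(\log N)^4(c+o(1))^{m/2}$. Now use $ct^2<1$. □

The same bound holds when the paths are indexed by edges at their endpoints. To see this, replace a nonnegative test vector on edges by its maximum at each vertex.

Applying the lemma to balls of radius $m_0$ and using (G3), we also obtain, w.h.p. for every vertex,

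$$\sum_\gamma t^{|\gamma|}\le N^{o(1)}.\tag{9}$$

Here $\gamma$ runs over the paths with at most $n_0+1$ descents that start or end at that vertex.

### 4.3. Removing the mean-field part of the Jacobian

Give each vertex an independent variable $h_i^{(0)}$ with the law of $h^*$. Set

$$h_{ij}^{(0)}=h_i^{(0)},\qquad h_{ij}^{(n+1)}=\theta_i+\sum_{k\in N_i\setminus j}f_{ki}(h_{ki}^{(n)}).\tag{10}$$

These fields are used only in the proof. Put $\varepsilon_N=\rho^{R/3}$. At the root of the tree, for each $n\ge R$,

$$\mathbf P\big(|h^{(n)}-h^*|>\varepsilon_N/3\big)=O(N^{-3}).\tag{11}$$

Indeed, condition on the tree above generation $R$. Then $h^{(n)}$ and $h^*$ are the same function of the cavity fields in generation $R$, which in both cases are i.i.d. with the law of $h^*$. Changing one of them changes this function by at most $2\beta t^{R-1}$. By (G1), the squares of these bounds sum to at most $C(\log N)^2\rho^R$. McDiarmid's inequality [17] places both fields within $\varepsilon_N/6$ of their common conditional mean, with the required probability.

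Given weights $a_{ij}$ and an $N\times N$ matrix $W$, define an operator $\mathcal B_W(z)$ on pairs $(\xi,y)$, where $\xi$ is indexed by directed edges and $y$ by vertices. It maps $(\xi,y)$ to $(\xi',y')$, where

$$x_i=y_i+\sum_{k\in N_i}\xi_{ki},\qquad\xi'_{ij}=z^{[ij]}a_{ij}(x_i-\xi_{ji}),\qquad y'=Wx.$$

We write $x=\Sigma(\xi,y)$, $\iota y=(0,y)$ and $\mathcal G_W=(I-\mathcal B_W)^{-1}$.

Since $\mathcal B_0(0)$ is nilpotent, $\mathcal G_0$ is a power series in $z$. The edge block of its $n$th coefficient $[z^n]\mathcal G_0$ is the sum of $a_{e_1}\cdots a_{e_m}$ over the paths $e_0,\ldots,e_m$ with $n$ descents among $e_1,\ldots,e_m$.

Divide $[0,1)$ into $D$ equal intervals. The vertices with phases in one interval form a *block*. W.h.p. every block has $(1+o(1))N/D$ vertices.

**Proposition 7** *There is a constant $z_0>1$ such that the following holds w.h.p., on an enlarged probability space. There are a set $X$ of $N^{o(1)}$ vertices and a matrix $W(z)$, affine in $z$ with coefficients of bounded norm, whose range consists of vectors that are constant on blocks. Call weights admissible if $a_e=0$ on the edges touching $X$, and otherwise $a_e=f_e'(h_e)$ with $|h_e-h_e^{(R)}|\le\varepsilon_N$. Then, for all admissible weights,*

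$$\|\mathcal B_W(z)^\ell\|\le1/2\qquad(|z|\le z_0).$$

*The same holds if $[e]$ is replaced by $1$ for every edge. In that case the range of $W$ consists of constant vectors.*

**Proof.** See Appendix. □

Since $\|\mathcal B_W\|\le(\log N)^C$, it follows that $\|\mathcal G_W(z)\|\le\Lambda$ for $|z|\le z_0$. We will combine this with the resolvent identity

$$\mathcal G_0=\mathcal G_W-\mathcal G_0\,\iota\,W\Sigma\,\mathcal G_W.\tag{12}$$

In the last term, $\mathcal G_0$ acts only on inputs that are constant on blocks. These are the inputs treated in Proposition 4(ii).

### 4.4. Proof of Theorem 1

*Step 1: the first sweeps.* Let $h_e^n$ be the cavity field used on $e$ in sweep $n$. Take $n_1=\lfloor\delta_1\log N\rfloor$, with $\delta_1>0$ so small that (3) is at most $N^{-2}$ for $n=2n_1$ and $m=\lfloor R_1/2\rfloor$.

Fix a vertex $o$, and couple its ball of radius $R_1$ to the tree by (G4). Consider the edges within distance $m_0$ of $o$ that point towards $o$. Their expected number is $N^{o(1)}$. By the choice of $n_1$, their fields in the first $2n_1$ sweeps are determined by the ball, except with probability $N^{-2+o(1)}$.

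Now apply Proposition 4(i), Markov's inequality and (11). For some small $\delta>0$, which we fix from here on, the following holds with probability at least $1-N^{-2\delta}$. The coupling succeeds, and all these edges satisfy

$$|h_e^n-h_e^*|\le N^{-2\delta}\quad(n_1\le n\le2n_1),\qquad|h_e^{(R)}-h_e^*|\le\varepsilon_N/3.\tag{13}$$

Write $\bar h=h^{n_1}$. By Markov's inequality and (G1), w.h.p. all but $N^{1-\delta}$ directed edges satisfy

$$|h_e^n-\bar h_e|\le N^{-\delta}\quad(n_1\le n\le2n_1),\qquad|\bar h_e-h_e^{(R)}|\le\varepsilon_N.\tag{14}$$

Choose admissible weights with $a_e=f_e'(\bar h_e)$ on every edge that satisfies (14) and does not touch $X$.

*Step 2: the linear response.* Let $u$ be the indicator of a block, and let $n\le n_0$. Consider the entries of $[z^n]\mathcal G_0\iota u$ on the edges pointing to $o$.

On the tree, with weights $f_e'(h_e^*)$, these entries are the derivatives of the messages at time $\tau_o+n$ in Proposition 4(ii). Their squares have expected sum at most $Cr^n$. On the event (13), replacing those weights by $f_e'(\bar h_e)$ changes each entry by at most $N^{-2\delta+o(1)}$, by (G3) and (9). Off that event, the entries are at most $N^{o(1)}$ by (9). Passing to the weights $a_e$ affects only $N^{1-\delta+o(1)}$ entries in the whole graph, each by at most $N^{o(1)}$.

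Sum over $o$, and apply Markov's inequality with a union bound over $u$ and $n$. W.h.p.,

$$\|[z^n]\mathcal G_0\iota u\|\le\Lambda\sqrt N\,r^n\qquad\text{for all blocks and all }n\le n_0.$$

There are only $D$ blocks, so $[z^n]\mathcal G_0\iota$ has norm at most $\Lambda r^n$ on block-constant vectors. By Cauchy's estimates, the $n$th coefficients of $\mathcal G_W$ and $W\Sigma\mathcal G_W$ have norm at most $\Lambda z_0^{-n}$. Equation (12) therefore gives

$$\|[z^{n_0}]\mathcal G_0\|\le\Lambda r^{n_0}.\tag{15}$$

*Step 3: contraction on a ball.* Messages on edges that are not descents are recomputed before they are used. A sweep is thus a smooth map $\mathcal S$ of the messages on descents, which we also denote by $\nu$. Let

$$\mathcal U=\{\nu:\|\nu-\nu^{n_1}\|\le N^{1/2-\delta/3}\}.$$

Run $n_0$ sweeps from any $\nu\in\mathcal U$. By (9), the cavity fields used are $N^{o(1)}$-Lipschitz functions of $\nu$. Together with (14), this shows that they stay within $N^{-\delta/6}$ of $\bar h_e$, except on $N^{1-\delta/3+o(1)}$ edges.

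Let $S$ consist of the endpoints of these exceptional edges and of the edges violating (14), the set $X$, and the vertices whose ball of radius $m_0$ contains a cycle. By (G1) and (G4), the $m_0$-neighbourhood of $S$ has at most $N^{1-\delta/4}$ vertices.

The Jacobian of $\mathcal S^{n_0}$ at $\nu$ is the same path sum as $[z^{n_0}]\mathcal G_0$, restricted to rows and columns that are descents. The only difference is that each $a_e$ is replaced by $f_e'$ at the field used in the relevant sweep. We compare the two sums.

- Paths avoiding $S$ are self-avoiding and shorter than $m_0$. Their two sets of weights differ by at most $CN^{-\delta/6}$ per edge. By (9), they contribute at most $N^{-\delta/6+o(1)}$ to the norm of the difference.
- Paths meeting $S$ lie in its $m_0$-neighbourhood and have at least $n_0$ weighted edges. By Lemma 6, they contribute at most $\Lambda r^{n_0}$ to the norm of either sum.

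Combining this with (15) and increasing $r$ slightly, we get

$$\sup_{\nu\in\mathcal U}\|(\mathcal S^{n_0})'(\nu)\|\le r^{n_0}.\tag{16}$$

*Step 4: convergence.* Updated messages are bounded by $\beta$. So (14) gives $\|\nu^{n_1+n}-\nu^{n_1}\|\le CN^{1/2-\delta/2}$ for $n\le n_0$, which is much less than the radius of $\mathcal U$. By (16), $\mathcal S^{n_0}$ maps $\mathcal U$ into itself and is a contraction there. Its unique fixed point $\nu^\infty$ in $\mathcal U$ lies within $CN^{1/2-\delta/2}$ of $\nu^{n_1}$.

Since $\mathcal S$ is $N^{o(1)}$-Lipschitz, $\mathcal S\nu^\infty$ also lies in $\mathcal U$. It is fixed by $\mathcal S^{n_0}$, so it equals $\nu^\infty$. Finally, (16) gives geometric convergence along every $n_0$th sweep after sweep $n_1=O(\log N)$. The Lipschitz bound extends this to the intermediate sweeps and to the remaining messages. □

### 4.5. Proof of Theorem 2

Take $[e]=1$ for all edges, and keep the weights $a_e$ of Step 1. Put

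$$\mathcal A=\epsilon I+(1-\epsilon)\mathcal B_0(1),\qquad\zeta=\frac{(1-\epsilon)z}{1-\epsilon z}.$$

Then $\sum_nz^n\mathcal A^n=(1-\epsilon z)^{-1}\mathcal G_0(\zeta)$. Moreover $|\zeta|\le z_0$ on a disc $|z|\le z_1$ with $z_1>1$.

On the tree, with stationary weights, write $\mathcal A^n\iota\mathbf 1=(\xi^n,y^n)$. The cavity sums $x_i^n-\xi_{ji}^n$ are the variables $g_i^n$ of Proposition 5, and

$$\xi_{ij}^{n+1}=\epsilon\xi_{ij}^n+(1-\epsilon)f'_{ij}(h_i^*)g_i^n,\qquad y^n=\epsilon^n\mathbf 1.$$

All these quantities decay geometrically in $L^2$. Step 2, with the second part of Proposition 7, therefore gives $\|\mathcal A^{n_0}\|\le\Lambda r^{n_0}$ w.h.p.

Let $B$ be the Jacobian of undamped parallel LBP at $\nu^\infty$. Compare $(\epsilon I+(1-\epsilon)B)^{n_0}$ with the edge block of $\mathcal A^{n_0}$ as in Step 3. Paths of length $m\le n_0$ now carry the factor $\binom{n_0}m(1-\epsilon)^m\epsilon^{n_0-m}$. Those avoiding $S$ again contribute $N^{-\delta/6+o(1)}$ to the difference. By Lemma 6, those meeting $S$ contribute at most $\Lambda(\epsilon+(1-\epsilon)r)^{n_0}$. Hence $\|(\epsilon I+(1-\epsilon)B)^{n_0}\|<1$, which proves stability.

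In particular, $B$ has no eigenvalue in $[1,\infty)$. Watanabe and Fukumizu [18, Theorems 4 and 5], refining a result of Heskes [19], proved that this property implies positive definiteness of the Bethe Hessian at a fixed point of a binary pairwise model. □

## 5. Conclusions

For the $\pm J$ model on Erdős–Rényi graphs, we have shown that sequential LBP converges under the two conditions (1), for i.i.d. fields of any law. This accounts for the convergence observed in [8] on the antiferromagnetic side. It also confirms the worst-case role of zero field in this ensemble, in the sense that adding fields cannot destroy convergence inside the region (1).

The mechanism is visible in Lemma 3. An antiferromagnetic bias can give the linearized density evolution a large negative eigenvalue, which destabilizes parallel updates. Its positive eigenvalues, however, never exceed $c\tanh^2\beta$. Sequential updates decrease a Lyapunov functional whatever the size of the negative eigenvalues.

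The initial messages in Theorem 1 are independent of the instance, and we do not claim that the fixed point is unique. We have shown that the conditions (1) are necessary for the decay of perturbations on the tree at zero field, but we have not proved a converse at fixed $N$. Weights of varying magnitude and the accuracy of the limiting beliefs are not treated here.

## Appendix: Proof of Proposition 7

### A.1. Virtual edges

Generate $G$ as follows. Draw a random graph $G^+$ with edge probability $D/N$. Declare each of its edges *real* with probability $c/D$, and *virtual* otherwise. The real edges form $G$ and have $t_e=tJ_e$. On virtual edges set

$$t_e=t_\circ:=-\frac{ctb}{D-c},$$

and define $f_e$ from $t_e$ as before. Given $G^+$, the $t_e$ are i.i.d., with

$$\mathbf Et_e=0,\qquad\lambda:=\mathbf Et_e^2=\frac{\rho+o(1)}D,\qquad\mathbf E|t_e|\le\frac{2ct}D\le C\lambda.\tag{A.1}$$

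In particular, $|\mathbf Et_e^n|\le\lambda$ for every $n\ge1$.

W.h.p. $G^+$ satisfies (G2), its degrees are at most $(1+o(1))D$, and $\max_i\sum_j|t_{ij}|\le\log N$. Let $X$ be the set of vertices whose ball of radius $R+\ell+1$ in $G^+$ contains a cycle. Its expected size is $D^{O(R)}=N^{o(1)}$.

Definition (10) also makes sense for a virtual edge $ij$, with $N_i$ still denoting the real neighbours. Apply (11) to the root and its children, and use the probability comparison in (G4) with a union bound. W.h.p.,

$$|h_e^{(n)}-h_e^{(R)}|\le\varepsilon_N\qquad(R\le n\le R+\ell)\tag{A.2}$$

for every edge $e$ of $G^+$ not touching $X$.

Extend the admissible weights to virtual edges by $a_e=f_e'(h_e^{(R)})$, or by zero if $e$ touches $X$. For a virtual edge with $j\notin X$, this has the form $a_{ij}=t_\circ v_i$, where $v_i\in[0,1]$ does not depend on $j$.

Let $\gamma=(i_0,\ldots,i_\ell)$ be a path in $G^+$ avoiding $X$. It is self-avoiding and determined by its endpoints. Let $T_\gamma$ be the tree consisting of its last edge and the branch of $G^+$ behind that edge, up to distance $R+\ell$ from $i_\ell$. Define an Ising model on $T_\gamma$ as follows.

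- Edges of $\gamma$, and real edges off $\gamma$, have coupling $\tanh^{-1}t_e$. Virtual edges off $\gamma$ have coupling zero.
- Vertices at distance $R+\ell$ from $i_\ell$ have field $h_i^{(0)}$. The other vertices have field $\theta_i$.

Let $w_\gamma$ be the derivative of the message into $i_\ell$ with respect to the field at $i_0$. Equivalently,

$$w_\gamma=\tfrac12\big(\langle\sigma_{i_0}\mid\sigma_{i_\ell}=1\rangle-\langle\sigma_{i_0}\mid\sigma_{i_\ell}=-1\rangle\big).\tag{A.3}$$

By the chain rule, $w_\gamma$ is a product of factors $f_e'$ along $\gamma$. Hence $|w_\gamma|\le\prod_{e\in\gamma}|t_e|$. The cavity field on $e=i_ki_{k+1}$ differs from $h_e^{(R+k)}$ by at most $C\ell/D$. So (A.2) gives, for all admissible weights,

$$\Big|w_\gamma-\prod_{e\in\gamma}a_e\Big|\le e^{-\delta R}\prod_{e\in\gamma}|t_e|.\tag{A.4}$$

### A.2. Averaging over one chain

Put $p=\lceil\log N\rceil$, and let $t_1,\ldots,t_m$ be i.i.d. copies of $t_e$. Consider $2p$ Ising chains on the vertices $0,\ldots,m$, with arbitrary fixed fields at the interior vertices. In chain $j$, edge $k$ has coupling $\tanh^{-1}t_k^j$, where $t_k^j$ is a function of $t_k$ with $|t_k^j|\le|t_k|$. Assume that $t_k^1=t_k$.

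Summing out the interior spins of chain $j$ leaves a factor proportional to

$$\exp(K_j\sigma_0\sigma_m+U_j\sigma_0+U_j'\sigma_m).$$

**Lemma 8** *Let $\Phi(K,U,U')$ be smooth, with all partial derivatives of orders one to three bounded by $A$. If $\Phi$ vanishes whenever $K_1=0$, then*

$$|\mathbf E\Phi|\le(Cpm)^2A\lambda^m.$$

**Proof.** Since $|f_k'|\le|t_k|$, we have $|K_j|\le C\prod_k|t_k|$. The case $m=1$ follows from (A.1), so let $m\ge2$.

We first bound conditional means of $K_1$. If $\phi_k$ is the disc automorphism that adds the field at vertex $k$ of chain 1, then

$$2K_1=F(t_1)-F(-t_1),\qquad F(u)=\tanh^{-1}\big(t_m\,\phi_{m-1}(t_{m-1}\,\phi_{m-2}(\cdots t_2\,\phi_1(u)\cdots))\big).$$

The function $\tanh^{-1}(t_mu)$ has Dirichlet norm at most $C|t_m|$. The functional $F\mapsto F(t_1)-F(-t_1)$ has norm at most $C|t_1|$. Composition with each $\phi_k$ is an isometry. Dilation by a fixed $t_k$ has norm $|t_k|$. Its average multiplies the $n$th coefficient by $\mathbf Et_k^n$, and so has norm at most $\lambda$. By independence, for every index set $I\supset\{1,m\}$,

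$$\big|\mathbf E[K_1\mid t_k,\ k\in I]\big|\le C\lambda^{m-|I|}\prod_{k\in I}|t_k|.\tag{A.5}$$

Next let $\Psi(U,U')=\partial_{K_1}\Phi(0,U,U')$. Taylor's formula gives

$$|\Phi-K_1\Psi|\le CpA\prod_kt_k^2,$$

and the mean of this error is at most $CpA\lambda^m$.

It remains to bound $\mathbf EK_1\Psi$. For $0\le i<m$, let $U^{(i)}$ be the vector of messages sent to vertex $0$ when only the first $i$ edges are kept. Put $U^{(m)}=U$. Each component of $U^{(i)}-U^{(i-1)}$ is at most $C\prod_{k\le i}|t_k|$ in absolute value. For $i=m$ this holds because $U_j$ is the average of the two messages obtained by fixing $\sigma_m$. Define $U'^{(i')}$ in the same way from the other end.

Write $\Psi(U,U')=\sum_{i,i'=0}^m\Psi_{ii'}$, where $\Psi_{ii'}$ is the mixed backward difference of $\Psi(U^{(i)},U'^{(i')})$, and values with index $-1$ are zero. The term $\Psi_{ii'}$ depends only on the $t_k$ with $k$ in

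$$I_0=\{k\le i\}\cup\{k>m-i'\},$$

and it satisfies $|\Psi_{ii'}|\le Cp^2A\prod_{k\in I_0}|t_k|$.

Apply (A.5) with $I=I_0\cup\{1,m\}$. Each edge in $I_0$ contributes $\mathbf Et_k^2=\lambda$. At most two further edges contribute $\mathbf E|t_k|\le C\lambda$. Thus $|\mathbf EK_1\Psi_{ii'}|\le Cp^2A\lambda^m$, and summing over $i,i'$ proves the lemma. □

### A.3. The trace estimate

Condition on $G^+$, the phases, the $\theta_i$ and the $h_i^{(0)}$. Fix $n\le\ell$. Consider the paths $\gamma$ of length $\ell$ that avoid $X$ and have $\sum_{e\in\gamma}[e]=n$.

Let $M$ be any of the four matrices obtained by summing $w_\gamma$ over these paths, with rows indexed by the last vertex or the last edge, and columns by the first vertex or the first edge. We claim that, for a constant $r_0<1$,

$$\mathbf E\,\mathrm{tr}(MM^T)^p\le N(\log N)^{Cp}\,r_0^{2p\ell}.\tag{A.6}$$

The trace is a sum of products $w_{\gamma_1}\cdots w_{\gamma_{2p}}$, in which cyclically consecutive paths share an endpoint. Fix such a sequence. Let $H$ be the union of its paths, a connected graph with $k\le2p\ell$ edges.

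*Cutting $H$ into chains.* Mark the following vertices of $H$:

1. the endpoints of the paths;
2. the vertices of degree at least three in $H$;
3. the vertices joined to another vertex of $H$ by a path of length at most $4R$ in $G^+$ that uses no edge of $H$.

There are at most $2p$ vertices of the first kind, and they include all leaves. By (G2), every subgraph of $G^+$ on $O(pR)$ vertices has an excess of edges over vertices of at most $O(pR^2/\log N)=o(p)$. Counting degrees, there are at most $4p$ vertices of the second kind.

Suppose there were $p$ vertices of the third kind. Add one connecting path for each. Every new vertex meets at least two new edges, and each of the $p$ vertices meets at least one. The excess would then be at least $p/2-1$, which is impossible.

So at most $7p$ vertices are marked, and they cut $H$ into at most $8p$ chains. Each $\gamma_j$ is a union of chains, and each chain lies in some $\gamma_j$.

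*Averaging.* Condition also on the $t_e$ outside $H$. Extend the model on $T_{\gamma_j}$ to $H$ by zero couplings.

For an unmarked vertex of $H$, its component in $T_{\gamma_j}$ with the edges of $H$ removed contains no other vertex of $H$. Summing out that component therefore produces a fixed field. Now sum out the interior of every chain. This replaces the chain by parameters $(K_j,U_j,U_j')$ as in Lemma 8. If the chain is not contained in $T_{\gamma_j}$, then $K_j=0$, and we omit that variable.

By (A.3), $w_{\gamma_j}$ is a smooth function of these parameters. The remaining model is a forest, so this function vanishes when $K_j=0$ on any chain of $\gamma_j$.

Its derivatives of order $q$ are bounded by $2^qq!$. Indeed, each parameter multiplies an observable with values $\pm1$ in the Hamiltonian. Differentiating a product of $i$ expectations of such observables gives $2i$ signed products, each of at most $i+1$ such expectations. The same bound holds for $\prod_jw_{\gamma_j}$, whose factors have separate variables.

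Apply Lemma 8 to the chains one after another, each time taking as "chain 1" the copy belonging to a path that contains the chain. This is legitimate because differentiation in the variables of one chain commutes with averaging over the others, and preserves their vanishing conditions. At most $24p$ derivatives are used. We obtain

$$\Big|\mathbf E\prod_jw_{\gamma_j}\Big|\le(\log N)^{Cp}\lambda^k.\tag{A.7}$$

The bound $|w_\gamma|\le\prod_{e\in\gamma}|t_e|$ and (A.1) also give

$$\Big|\mathbf E\prod_jw_{\gamma_j}\Big|\le(2c/D)^k\,t^{2p\ell}.\tag{A.8}$$

*Counting.* To specify $H$, choose a first vertex, and then its chains in turn. Each chain requires a starting vertex among those already chosen, a length, and its steps in $G^+$. Given $H$, the paths are determined by their endpoints. The number of sequences with a given $k$ is therefore at most

$$N(\log N)^{Cp}\big((1+o(1))D\big)^k.$$

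By (A.7) and (A.8), these sequences contribute at most

$$N(\log N)^{Cp}\min\big\{(\rho+o(1))^k,\ (3c)^kt^{2p\ell}\big\}.$$

Use the second bound when $(3c)^k\le t^{-p\ell}$, and the first otherwise. This proves (A.6).

By Markov's inequality, w.h.p. $\|M\|\le(\log N)^Cr_0^\ell$ for all four indexings and all $n\le\ell$.

### A.4. Replacing the virtual edges by their mean

Fix $z_0\in(1,1/r_0)$, and let $|z|\le z_0$. Put $W^+_{ji}=z^{[ij]}a_{ij}$ for virtual edges $ij$, and $W^+_{ji}=0$ otherwise. Then $\mathcal B_{W^+}^\ell$ is a sum over the walks of length $\ell$ in $G^+$ that never backtrack along a real edge.

Walks that backtrack along a virtual edge contribute at most $D^{-1}(\log N)^{C\ell}$ to the norm, since $\sum_jt_\circ^2\le C/D$ over the virtual neighbours of a vertex. The remaining walks are paths. By (A.4), replacing their weights by $w_\gamma$ costs at most $e^{-\delta R}(\log N)^{C\ell}$. Both errors tend to zero, because $R\gg\ell\log\log N$.

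The resulting operator is built from the matrices $z^nM$. At the start of a path, the input $x_i-\xi_{ji}$ is a vertex term minus an edge term, with $\xi=0$ on virtual edges. At the end, the sum over virtual incoming edges is the sum over all incoming edges minus the sum over the real ones. Restriction to real edges, and summation over them, cost only powers of $\log N$. Hence

$$\|\mathcal B_{W^+}^\ell\|\le(\log N)^C(z_0r_0)^\ell+o(1)=o(1).$$

Finally, set

$$W_{ji}=-\frac{ctb}N\,v_i\,z^{\chi(i,j)},$$

where $\chi(i,j)=1$ if the block of $i$ comes after that of $j$, and $\chi(i,j)=0$ otherwise. If $[e]=1$ for all edges, take $\chi=1$ instead. The range of $W$ is then as claimed.

Each pair of vertices is a virtual edge independently, with probability $(D-c)/N$. Apply the matrix Bernstein inequality [20] to the virtual adjacency matrix, separately for descents and for the other edges. W.h.p. each of the two matrices is within $C\sqrt{D\log N}$ of its mean, and both are multiplied by $t_\circ=O(1/D)$. Replacing $[ij]$ by $\chi(i,j)$ in the mean costs $O(1/D)$. The rows indexed by $X$ cost $O(\sqrt{|X|/N})$.

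Thus $\|W^+-W\|\le D^{-1/3}$, and

$$\|\mathcal B_W^\ell-\mathcal B_{W^+}^\ell\|\le D^{-1/3}(\log N)^{C\ell}=o(1).$$

This completes the proof. □

## References

[1] Pearl J 1988 *Probabilistic Reasoning in Intelligent Systems* (San Francisco, CA: Morgan Kaufmann)

[2] Yedidia J S, Freeman W T and Weiss Y 2001 in *Advances in Neural Information Processing Systems 13* pp. 689–695

[3] Tatikonda S and Jordan M I 2002 in *Proc. of the 18th Conf. on Uncertainty in Artificial Intelligence* pp. 493–500

[4] Ihler A T, Fisher J W and Willsky A S 2005 *J. Mach. Learn. Res.* **6** 905

[5] Mooij J M and Kappen H J 2007 *IEEE Trans. Inform. Theory* **53** 4422

[6] Dembo A and Montanari A 2010 *Ann. Appl. Probab.* **20** 565

[7] Koehler F 2019 in *Advances in Neural Information Processing Systems 32* (arXiv:1905.09992)

[8] Mooij J M and Kappen H J 2005 *J. Stat. Mech.* P11012

[9] Caltagirone F, Krzakala F and Zdeborová L 2014 *preprint* arXiv:1401.6384

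[10] Çakmak B and Opper M 2021 *preprint* arXiv:2101.01571

[11] Bordenave C, Lelarge M and Massoulié L 2018 *Ann. Probab.* **46** 1

[12] Stephan L and Massoulié L 2022 *Math. Stat. Learn.* **5** 201

[13] Franz S and Leone M 2003 *J. Stat. Phys.* **111** 535

[14] Shapiro J H 1993 *Composition Operators and Classical Function Theory* (New York: Springer)

[15] Aldous D J and Bandyopadhyay A 2005 *Ann. Appl. Probab.* **15** 1047

[16] Levin J J and Nohel J A 1964 *J. Math. Anal. Appl.* **8** 31

[17] McDiarmid C 1989 in *Surveys in Combinatorics* (Cambridge: Cambridge University Press) pp. 148–188

[18] Watanabe Y and Fukumizu K 2009 in *Advances in Neural Information Processing Systems 22* (arXiv:1002.3307)

[19] Heskes T 2003 in *Advances in Neural Information Processing Systems 15* pp. 343–350

[20] Tropp J A 2012 *Found. Comput. Math.* **12** 389
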